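# Making Every Plan Approximately Safe: Near-Optimal Lineage Sketches for Self-Join-Free Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to lower-order factors, how many bits a tuple must carry so that every query plan returns approximately correct probabilities. We consider self-join-free conjunctive queries, and their unions, over a fixed number $k\ge2$ of mutually independent probabilistic relations. Tuples have marginal probability at least $p$ and may be arbitrarily correlated within a relation. Let $L\approx\log(1/p)$.

We annotate the probabilistic tuples with random elements of a semiring before the query is known. Any plan then yields the probability of any given answer within relative error $\varepsilon$, with confidence $9/10$. For fixed $\varepsilon\le1/4$, an annotation has $L^{k-1+o(1)}$ bits whatever the size of the database, and the exponent $k-1$ is optimal among all such semiring annotations.

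We also replace the database by $\varepsilon^{-k}L^{O(k^2)}$ randomly chosen ordinary databases with positive and negative weights, so that the estimate is a plain SQL sum. For $k\ge3$ and $\sqrt p\le\varepsilon\le L^{-k}$, the optimal number of databases is $\Theta((L/\varepsilon)^k)$. Forbidding negative weights, or allowing self-joins, forces a number polynomial in $1/p$.

## 1. Introduction

A probabilistic database must attach a probability to every answer of a query. The cheapest way to do so is *extensional*: each tuple carries a small annotation, and each operator of a plan combines the annotations of its inputs. Inference then costs about as much as ordinary query evaluation.

However, when the annotation is a probability, only *safe* plans are correct, and a self-join-free conjunctive query without a safe plan is #P-hard [9]. Gatterbauer and Suciu [14] showed that every plan for such a query still gives an upper bound, and they ranked answers by the smallest of these bounds. This works well in their experiments, but its relative error is unbounded.

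For example, consider $q \,{:}{-}\, R_1(x),R_2(x,y),R_3(y)$. Let $R_1(0)$ and $R_3(0)$ have probability $p$, and let $R_1(j),R_3(j),R_2(0,j),R_2(j,0)$ be certain for $1\le j\le n$. The true probability is $1-(1-p)^2$. Both minimal plans return $1-(1-p)^{n+1}$.

Methods with a relative-error guarantee give up the small annotations. Karp–Luby sampling [19] works on the lineage, which can be far larger than both input and output. The automata-based scheme of [24] is a separate computation for each answer. Sampling possible worlds does fit into a plan [17], but an answer that needs $k$ tuples of probability $p$ appears only once in $p^{-k}$ samples.

In this paper, we show that small annotations and relative-error guarantees are compatible. With a suitable semiring, *every plan of every self-join-free query is approximately safe*. The annotations are drawn once, without knowledge of the query, and serve all its answers together.

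**Contributions.** Fix $k\ge2$ independent probabilistic relations whose tuples have marginals at least $p$, and let $L\approx\log(1/p)$.

1. We give a semiring in which every plan of a self-join-free query has relative error $\varepsilon$ with confidence $9/10$. For fixed $\varepsilon$, its elements have $O(L^{k-1}\log^kL)$ bits (Section 3).
2. We give an unbiased *linear* estimator for the same queries, based on $\varepsilon^{-k}L^{O(k^2)}$ worlds with signed weights. On tuple-independent databases with polynomially bounded $1/p$, it estimates all answer probabilities with polylogarithmic overhead over any deterministic algorithm, for fixed $\varepsilon$. In the same setting, it ranks the answers of free-connex queries after near-linear preprocessing (Section 4).
3. We prove unconditional lower bounds for query-independent methods. Every semiring needs $\Omega((L/\log L)^{k-1})$ bits. Every sample of worlds needs size $\Omega((L/\varepsilon)^k)$ for $\sqrt p\le\varepsilon\le1/(20k)$. Nonnegative weights need $p^{-\Omega(1)}$ worlds, and self-joins need $\Omega(1/p)$ bits (Section 5).

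## 2. Background

**Probabilistic databases.** A database has $k\ge2$ probabilistic relations and any number of deterministic ones. The $i$-th probabilistic relation is a finite set $R_i$ of tuples with a distribution $\mu_i$ on its subsets. A *draw* is a sample from $\mu_i$. A *world* is any $(S_1,\dots,S_k)$ with $S_i\subseteq R_i$. We write $\mathbb P(q)$ for the probability that $q$ holds in a world made of $k$ independent draws.

The $\mu_i$ are arbitrary, so this model includes tuple-independent and block-independent-disjoint databases. Let $0<p\le1/4$ be a lower bound on the marginal probability of every tuple. Put
$$L=\lceil\log_2(1/p)\rceil+1,\qquad T=2^{L-1}\ge1/p,\qquad \mathcal T=\{1,2,4,\dots,T\}.$$
We call the $L$ elements of $\mathcal T$ *scales*. Hidden constants may depend on $k$.

**Queries.** A union of conjunctive queries is *self-join-free* if no disjunct mentions a probabilistic relation twice. All queries are of this kind unless stated otherwise.

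Substituting an answer for the head variables gives a Boolean query, so we mostly treat Boolean queries. We regard the contents of the deterministic relations as part of $q$; they act as arbitrary selection conditions. Thus $q$ is a monotone 0/1 function of the world. A derivation uses at most one tuple of each $R_i$, so in each argument
$$q(\dots,A\cup B,\dots)=q(\dots,A,\dots)\vee q(\dots,B,\dots).\tag{1}$$

**Plans and semirings.** Let $h$ map the probabilistic tuples into a commutative semiring $K$, and annotate deterministic tuples with $1$. A plan multiplies annotations at joins and adds them at projections and unions. By distributivity, all plans of $q$ return the same element $h(q)$: the sum, over all derivations, of the product of the annotations used [16].

**Definition 1 (Sketch).** A *$b$-bit sketch with accuracy $\varepsilon$* for $\mu_1,\dots,\mu_k$ is a random triple $(K,h,\mathrm{dec})$, with $|K|\le2^b$ and $\mathrm{dec}:K\to\mathbb R$, such that every Boolean self-join-free $q$ satisfies
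$$\Pr\big[\,|\mathrm{dec}(h(q))-\mathbb P(q)|\le\varepsilon\,\mathbb P(q)\,\big]\ge9/10 .$$

The distribution of the triple depends neither on the query nor on the deterministic relations.

**Two inequalities.** We use the Loomis–Whitney inequality for product measures [20, 12]. Let $Y_1,\dots,Y_s$ be independent, with $s\ge2$. If each $\varphi_i\ge0$ is a function of these variables that does not depend on $Y_i$, then
$$\mathbb E\prod_i\varphi_i^{1/(s-1)}\le\prod_i(\mathbb E\varphi_i)^{1/(s-1)}.\tag{2}$$
For independent real variables $\xi_l$ and $1\le\beta\le2$, we also have
$$\mathbb E\Big|\sum_l(\xi_l-\mathbb E\xi_l)\Big|\le2\,\mathbb E\Big(\sum_l\xi_l^2\Big)^{1/2}\le2\Big(\sum_l\mathbb E|\xi_l|^\beta\Big)^{1/\beta}.\tag{3}$$
The first step is symmetrization followed by Cauchy–Schwarz. The second uses $\|\cdot\|_2\le\|\cdot\|_\beta$ and Jensen's inequality.

## 3. Skyline sketches

A rare answer becomes visible if we inflate the relations by taking unions of many draws. Different answers need different amounts of inflation in different relations. We define a semiring that records all combinations (Section 3.1), show how to undo the inflation of one relation (Section 3.2), and then undo it for all relations (Section 3.3).

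### 3.1 The skyline semiring

**Definition 2 (Ladder).** A *ladder* for $\mu_i$ is a chain $U_1\subseteq U_2\subseteq U_4\subseteq\dots\subseteq U_T$, where $U_t$ is the union of the first $t$ members of a sequence of independent draws. The sets $U_t$ are its *rungs*.

The upward-closed subsets of $\mathcal T^k$ form a semiring $\mathrm{Sky}$, with union as sum and intersection as product. An element is determined by its minimal points, its *skyline*. After fixing $k-2$ coordinates, an upward-closed set is a staircase in an $L\times L$ grid, which takes $2L$ bits. An element of $\mathrm{Sky}$ therefore takes $2L^{k-1}$ bits.

Draw $m$ independent ladders $U^{i,1},\dots,U^{i,m}$ for each relation $i$. Let $K$ be the product of $m^k$ copies of $\mathrm{Sky}$, indexed by $\mathbf j\in[m]^k$. Annotate a tuple $e\in R_i$ with
$$h(e)_{\mathbf j}=\{\mathbf t\in\mathcal T^k: e\in U^{i,j_i}_{t_i}\}.$$
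Membership of a fixed $\mathbf t$ is a homomorphism to the Boolean semiring. Hence every plan returns
$$h(q)_{\mathbf j}=\{\mathbf t: q(U^{1,j_1}_{t_1},\dots,U^{k,j_k}_{t_k})=1\}.\tag{4}$$

**Example 3 (Skylines).** Let $k=2$ and $m=1$. Suppose a tuple of $R_1$ enters its ladder at scale 4, and a tuple of $R_2$ enters at scale 2. Their join has skyline $\{(4,2)\}$. A projection that merges it with $\{(2,8)\}$ and $\{(8,4)\}$ returns $\{(4,2),(2,8)\}$. Repeating a derivation changes nothing, so the overcounting seen in the introduction cannot occur. ∎

**Theorem 4 (Every plan is approximately safe).** *Let $0<\varepsilon,\delta\le1/2$. For a suitable $m=O(\varepsilon^{-5}\log\frac L{\varepsilon\delta})$, there is a decoder such that, for every Boolean self-join-free $q$, the value $\mathrm{dec}(h(q))$ lies in $(1\pm\varepsilon)\mathbb P(q)$ with probability at least $1-\delta$. Annotations have $2L^{k-1}m^k$ bits. Semiring operations and decoding take $\mathrm{poly}(L,m)$ arithmetic operations.*

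For fixed $\varepsilon$ and $\delta$, this is $O(L^{k-1}\log^kL)$ bits. In a tuple-independent database, a tuple enters each ladder at an independent geometric time, rounded up to a power of two. Its annotation can thus be generated from its own probability alone.

### 3.2 Decoding one relation

We need an estimator that tolerates relative errors in its input. We obtain this by making it *monotone* and *homogeneous*, where the latter means $\Psi(cv)=c\Psi(v)$ for $c\ge0$.

**Lemma 5 (One relation).** *Let $0<\varepsilon,\eta\le1/2$ and $m\ge C\varepsilon^{-5}\log(1/\eta)$, for a large absolute constant $C$. There is a monotone homogeneous map $\Psi:\mathbb R_{\ge0}^{[m]\times\mathcal T}\to\mathbb R_{\ge0}$ with the following property. Let $\varphi\ge0$ be a monotone subadditive function on the subsets of $R_i$. Let $F$ be its mean on one draw, and suppose $\varphi(R_i)\le TF$. Then $\Psi$, applied to the values of $\varphi$ on the rungs of $m$ independent ladders, lies in $(1\pm\varepsilon)F$ with probability at least $1-\eta$.*

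*Proof.* For $v\in\mathbb R_{\ge0}^{\mathcal T}$ and $a>0$, define
$$G_a(v)=\min(v_1,a)+\sum_{t\in\mathcal T}\frac{\min(v_t,2at)-\min(v_t,at)}t .$$
This is monotone in $v$, and $G_{ca}(cv)=cG_a(v)$ for $c>0$.

Put $\theta=\varepsilon/9$ and $\kappa=2\theta^{-3}$. Split the ladders into $\Theta(\log(1/\eta))$ groups of size $\Omega(\theta^{-5})$. Let $H_a$ be the median of the group averages of $G_a$, and define
$$\Psi(v)=\sup\{y>0:H_{\kappa y}(v)\ge y\},\qquad\sup\emptyset=0 .$$
Then $\Psi$ is finite, monotone and homogeneous. Moreover, $H_{\kappa y}(v)/y=H_\kappa(v/y)$ is nonincreasing in $y$.

If $F=0$, all inputs vanish and so does $\Psi$. Otherwise normalize $F=1$. For one ladder, let $X_l$ be the value of $\varphi$ on the $l$-th draw. Put $V_t=\varphi(U_t)$ and $S_t=X_1+\dots+X_t$, so that
$$\max_{l\le t}X_l\le V_t\le S_t .$$
Let $\pi(z)=\Pr[X_1>z]$. Then $\int_0^\infty\pi=1$, $\pi(z)\le1/z$, and $\pi(z)=0$ for $z\ge T$. For $a\ge2$,
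$$\mathbb EG_a(V)=\int_0^a\pi(z)\,dz+\sum_{t\in\mathcal T}\int_{at}^{2at}\frac{\Pr[V_t>z]}t\,dz,$$
and the intervals of integration tile $[0,2aT]$.

*Lower bound on the mean.* For $z\ge at$ we have $t\pi(z)\le1/a$. Hence
$$\Pr[V_t>z]\ge1-(1-\pi(z))^t\ge(1-1/a)\,t\pi(z),$$
which gives $\mathbb EG_a(V)\ge1-1/a$.

*Upper bound on the mean.* Let $0<\zeta\le1/2$ and $z\ge at$. If $S_t>z$, then one of the following holds:

- some $X_l$ exceeds $(1-\zeta)z$;
- some $X_l$ exceeds $\zeta z$, and so does the sum of the others;
- the $X_l$ that are at most $\zeta z$ sum to more than $z$.

Apply a union bound to the first case, a union bound and Markov's inequality to the second, and Chebyshev's inequality to the third. The sum in the third case has mean at most $t\le z/2$. We get
$$\frac{\Pr[S_t>z]}t\le\pi((1-\zeta)z)+\frac{\pi(\zeta z)}{\zeta a}+\frac{4\,\mathbb E[X_1^2\,\mathbf 1_{X_1\le\zeta z}]}{z^2}.$$
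The right side is at least $\pi(z)$ for all $z>0$. Integrating it over $(0,\infty)$ therefore gives
$$\mathbb EG_a(V)\le\mathbb EG_a(S)\le\frac1{1-\zeta}+\frac1{\zeta^2a}+4\zeta.\tag{5}$$
With $\zeta=\theta$, we conclude that $|\mathbb EG_a(V)-1|\le7\theta$ whenever $a\ge\theta^{-3}$.

*Second moment.* Every scale with $S_t>2at$ contributes $a$ to $G_a(S)$. So (5), with $\zeta=1/2$ and $a=c/2$, shows that
$$\sum_{t\in\mathcal T}\Pr[S_t>ct]\le12/c\qquad(c\ge4).\tag{6}$$
Let $a\ge8$, and let $\Gamma$ count the scales with $S_t>at$. For $t'=2^jt$ with $j\ge1$, the variables $S_t$ and $S_{t'}-S_t$ are independent. Therefore
$$\Pr[S_t>at,\ S_{t'}>at']\le\Pr[S_t>2^{j-1}at]+\Pr[S_t>at]\,\Pr[S_{t'}>at'/2].$$
Summing over $t$ and $j$ with (6) gives $\mathbb E\Gamma^2=O(1/a)$. Since $G_a(V)\le\min(X_1,a)+a\Gamma$, we obtain $\mathbb EG_a(V)^2=O(a)$.

*Conclusion.* For the two values $y_\pm=1\pm9\theta$, we have $\theta^{-3}\le\kappa y_\pm\le3\theta^{-3}$. By Chebyshev's inequality and the usual median argument, both $H_{\kappa y_\pm}$ are within $8\theta$ of $1$ with probability at least $1-\eta$. In that case $H_{\kappa y_-}\ge y_-$ and $H_{\kappa y_+}<y_+$, so $y_-\le\Psi\le y_+$. ∎

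### 3.3 Decoding all relations

*Proof of Theorem 4.* Let $W_1,\dots,W_k$ be independent draws, and define
$$f_i(S_{i+1},\dots,S_k)=\mathbb E\,q(W_1,\dots,W_i,S_{i+1},\dots,S_k).$$
Thus $f_0=q$ and $f_k=\mathbb P(q)$. By (4), the annotation gives $\hat f_0=f_0$ on all combinations of rungs.

For $i=1,\dots,k$ and each choice of rungs $S_{i+1},\dots,S_k$, the decoder computes $\hat f_i(S_{i+1},\dots,S_k)$. It does so by applying $\Psi$ to the values of $\hat f_{i-1}(\cdot,S_{i+1},\dots,S_k)$ on the rungs of relation $i$. It returns $\hat f_k$.

Condition on the ladders of the relations after $i$, and let $\varphi=f_{i-1}(\cdot,S_{i+1},\dots,S_k)$. By (1), $\varphi$ is monotone and subadditive. If $q$ holds with all of $R_i$ present, then it has a derivation using at most one tuple of $R_i$. It therefore holds on a draw with probability at least $p$. Hence $\varphi(R_i)\le TF$, and Lemma 5 applies.

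Use accuracy $\varepsilon'=\varepsilon/(4k)$ and $\eta=\delta/(k(mL)^{k-1})$; the stated $m$ suffices for these values. There are at most $k(mL)^{k-1}$ applications of $\Psi$. With probability at least $1-\delta$, all of them would be accurate on the *exact* values $f_{i-1}$. On this event, monotonicity and homogeneity give by induction
$$(1-\varepsilon')^if_i\le\hat f_i\le(1+\varepsilon')^if_i .$$

Nonzero values of $f_i$ lie in $[p^k,1]$. Bisection thus evaluates each $\Psi$ to relative precision $\varepsilon'$ in $O(L+\log(1/\varepsilon))$ steps. The total error factor lies between $(1-\varepsilon')^{2k}\ge1-\varepsilon$ and $(1+\varepsilon')^{2k}\le1+\varepsilon$. ∎

## 4. Signed samples

The skyline decoder is nonlinear, and its dependence on $\varepsilon$ is poor. We now spend more logarithmic factors to obtain a decoder that is just a sum.

### 4.1 Worlds with negative weights

**Definition 6 (Signed sample).** A *signed sample* $\nu$ is a list of worlds with real weights. Its *size* is the length of the list, and $\nu(q)$ is the total weight of the worlds that satisfy $q$.

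**Theorem 7 (Signed samples).** *For $0<\varepsilon\le1/2$, there is a random signed sample $\nu$, independent of the query, such that every Boolean self-join-free $q$ satisfies*
$$\mathbb E\,\nu(q)=\mathbb P(q)\qquad\text{and}\qquad\mathbb E\,|\nu(q)-\mathbb P(q)|\le\varepsilon\,\mathbb P(q).$$
*Its size is*
$$O\Big(L^{2k}\varepsilon^{-2}+\sum_{s=3}^kL^{k+(k-s)(s-1)}\varepsilon^{-s}\Big).$$
*This is always at most $\varepsilon^{-k}L^{O(k^2)}$. It is $O((L/\varepsilon)^k)$ if $k\ge3$ and $\varepsilon\le L^{-k}$.*

Replacing $\varepsilon$ by $\varepsilon/10$ gives relative error $\varepsilon$ with confidence $9/10$. By linearity, both guarantees extend to nonnegative combinations of queries, such as the number of distinct answers.

**Construction.** Fix $\mathbf t\in\mathcal T^k$ and write $|\mathbf t|=\prod_it_i$. For each $i$, take independent draws $W_{i,1},\dots,W_{i,2t_i}$. Let $A_i$ be the union of the first half of them and $B_i$ the union of the second half. Form the formal combination
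$$\sigma_i=\frac{[A_i]+[B_i]-[A_i\cup B_i]}{2t_i}\quad\text{if }t_i<T,\qquad\quad\sigma_i=\frac{[A_i]}T\quad\text{if }t_i=T.$$
Expanding $\sigma_1\otimes\dots\otimes\sigma_k$ gives at most $3^k$ weighted worlds. Let $Z_{\mathbf t}$ be their value on $q$. Then $|Z_{\mathbf t}|\le2^k/|\mathbf t|$.

Do this independently for every $\mathbf t$, repeat everything $M$ times, and divide all weights by $M$. The result is $\nu$, of size at most $M(3L)^k$.

To see that $\nu$ is unbiased, let $\mu_i^t$ be the law of a union of $t$ draws. The expectation of $\sigma_i$ is $\mu_i^t/t-\mu_i^{2t}/(2t)$ at a scale $t<T$, and $\mu_i^T/T$ at scale $T$. These terms telescope to $\mu_i$. Independence of the relations then gives $\sum_{\mathbf t}\mathbb EZ_{\mathbf t}=\mathbb P(q)$.

**Example 8 (Cancellation).** Consider one relation and a query that asks for one tuple of probability $p$. An ordinary sample returns $1$ with probability $p$. At a scale $t<T$, the combination $\sigma$ returns $1/(2t)$ if the tuple is in *both* $A$ and $B$, and $0$ otherwise. The negative weight thus cancels isolated lucky draws. Most of the expectation comes from scales near $1/p$, which return about $p$ with constant probability. ∎

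### 4.2 Error analysis

Fix $q$. A *hit* is an index vector $\mathbf n\in\prod_i[2t_i]$ with $q(W_{1,n_1},\dots,W_{k,n_k})=1$. By (1), $q$ holds on unions of draws exactly when some hit uses only those draws. Call a nonempty set of index vectors *unpinned* if no coordinate is constant on it.

**Lemma 9 (Cancellation).** $\Pr[Z_{\mathbf t}\ne0]\le2^k\Pr[\text{the hits form an unpinned set}]$.

*Proof.* Expose all draws except those that make up $B_i$ for coordinates with $t_i=T$. This determines $Z_{\mathbf t}$. Suppose $Z_{\mathbf t}\ne0$. Then the set $H$ of hits among the exposed draws is nonempty.

No coordinate $i$ with $t_i<T$ is constant on $H$. Otherwise, suppose its value lies in the first half; the other case is symmetric. For every choice of the other arguments in the expansion, $q$ is then false on $B_i$ and takes the same value on $A_i$ and $A_i\cup B_i$. This gives $Z_{\mathbf t}=0$.

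Choose a hit in $H$ and a derivation of $q$ in it. The derivation uses at most one tuple of each relation. Each unexposed $B_i$ contains the required tuple, if there is one, with probability at least $1-(1-p)^T\ge1/2$. These events are independent. If they all occur, then no coordinate with $t_i=T$ is constant on the full set of hits either. ∎

Let $I\subseteq[k]$ with $|I|\ge2$. An *$I$-cross* consists of indices $(c_i)_{i\in I}$ and hits $(\mathbf n^i)_{i\in I}$ such that:

- for each $i\in I$, we have $n^i_i\ne c_i$, and $n^i_l=c_l$ for all $l\in I\setminus\{i\}$;
- no coordinate outside $I$ is constant on these hits.

**Lemma 10 (Crosses).** *Every unpinned set of hits contains an $I$-cross for some $I$.*

*Proof.* Take a minimal unpinned subset. It has $s\ge2$ members. If $s=2$, its members $\mathbf n^1,\mathbf n^2$ differ in every coordinate. Take $I=\{1,2\}$, $c_1=n^2_1$ and $c_2=n^1_2$.

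If $s\ge3$, then by minimality each member has a coordinate in which all other members agree and it differs. Two members cannot have the same such coordinate, because a third member would agree there with both. These $s$ coordinates form $I$. ∎

Let $\rho_{\mathbf t,I}$ be the probability that an $I$-cross exists at scale vector $\mathbf t$. The next lemma is the main estimate.

**Lemma 11 (Crosses are rare).** *Let $s=|I|$ and $\beta=s/(s-1)$. Put $\Lambda_2=L^k$, and $\Lambda_s=L^{k-s}$ for $s\ge3$. Then*
$$\sum_{\mathbf t\in\mathcal T^k}\rho_{\mathbf t,I}\,|\mathbf t|^{-\beta}=O\big(\Lambda_s\,\mathbb P(q)^\beta\big).$$

*Proof.* Let $J=[k]\setminus I$, and fix the scales $\mathbf t_J$. Color each draw of each relation in $J$ with an independent uniform element of $I$. Call a cross *well colored* if, for every $i\in I$, the hit $\mathbf n^i$ uses no draw of color $i$.

A cross uses at most $k^2$ colored draws, and each of them is avoided by some hit $\mathbf n^i$. If each receives such an $i$ as its color, the cross is well colored. So a well-colored cross exists with probability at least $k^{-k^2}\rho_{\mathbf t,I}$.

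Take fresh independent draws $Y_l\sim\mu_l$ for $l\in I$. For $i\in I$, let $\varphi_i$ be the probability, over one further draw for relation $i$, that $q$ holds when:

- each relation $l\in I\setminus\{i\}$ is set to $Y_l$;
- each relation in $J$ is set to the union of its draws whose color is not $i$.

There are $\prod_{i\in I}2t_i$ choices of the indices $c_i$. Fix one choice. Condition on the colors, on the draws of the relations in $J$, and on the draws $W_{i,c_i}$, which play the role of the $Y_i$.

A well-colored cross requires, for each $i\in I$, that one of the remaining draws of relation $i$ passes the test defining $\varphi_i$. These $s$ events concern different relations, so they are conditionally independent. Hence
$$\rho_{\mathbf t,I}=O\Big(\mathbb E\prod_{i\in I}t_i\min(1,2t_i\varphi_i)\Big).\tag{7}$$

The joint law of the $\varphi_i$ does not depend on $\mathbf t_I$, so we can sum over $\mathbf t_I$ inside the expectation. Put $\gamma=\beta-1=1/(s-1)$. For $0\le\varphi\le1$,
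$$\sum_{t\in\mathcal T}t^{-\gamma}\min(1,2t\varphi)=\begin{cases}O(L\varphi^\gamma)&\text{if }s=2,\\ O(\varphi^\gamma)&\text{if }s\ge3.\end{cases}\tag{8}$$
For $s=2$, every term is at most $2\varphi$. For $s\ge3$, split the sum at $t=1/\varphi$ into two geometric series.

Now fix the colors and group the randomness into $s$ independent blocks. Block $i$ consists of $Y_i$ and the draws of color $i$. The function $\varphi_i$ does not depend on block $i$. By monotonicity, (1) and a union bound, $\mathbb E\varphi_i\le\mathbb P(q)\prod_{j\in J}2t_j$. Inequality (2) therefore gives
$$\mathbb E\prod_{i\in I}\varphi_i^\gamma\le\Big(\mathbb P(q)\prod_{j\in J}2t_j\Big)^\beta.\tag{9}$$

Multiply (7) by $|\mathbf t|^{-\beta}$, sum over $\mathbf t_I$ using (8), and apply (9). The factors $t_j$ with $j\in J$ cancel. What remains is $O(L^2\,\mathbb P(q)^\beta)$ if $s=2$, and $O(\mathbb P(q)^\beta)$ otherwise. There are $L^{k-s}$ choices of $\mathbf t_J$. ∎

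*Proof of Theorem 7.* By Lemmas 9 and 10, $\Pr[Z_{\mathbf t}\ne0]\le2^k\sum_I\rho_{\mathbf t,I}$. We may ignore every $\mathbf t$ for which this sum is zero.

For the analysis only, give each $Z_{\mathbf t}$ an independent label $I$, chosen with probability proportional to $\rho_{\mathbf t,I}$. Let $Z_{\mathbf t,I}$ equal $Z_{\mathbf t}$ if the label is $I$, and $0$ otherwise. Then $Z_{\mathbf t}=\sum_IZ_{\mathbf t,I}$ and $\Pr[Z_{\mathbf t,I}\ne0]\le2^k\rho_{\mathbf t,I}$. Lemma 11 gives
$$\sum_{\mathbf t}\mathbb E|Z_{\mathbf t,I}|^\beta=O(\Lambda_s\,\mathbb P(q)^\beta).$$

For each $I$, apply (3) to the variables $Z_{\mathbf t,I}/M$, over all scales and all $M$ repetitions. Adding the results over $I$ yields
$$\mathbb E|\nu(q)-\mathbb P(q)|=O\Big(\mathbb P(q)\sum_{s=2}^k\big(\Lambda_s^{s-1}/M\big)^{1/s}\Big).$$
So $M=O(\sum_s\Lambda_s^{s-1}\varepsilon^{-s})$ suffices, which gives the stated size. If $k\ge3$ and $\varepsilon\le L^{-k}$, every term of this sum is at most $\varepsilon^{-k}$. ∎

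### 4.3 Evaluating and ranking all answers

A signed sample needs no change to the database engine. We add a column $w$ to each probabilistic relation and store a tuple once for each sampled world that contains it. For $q(z)\,{:}{-}\,R_1(z,x),R_2(x,y),R_3(y)$, all estimates come from one query:

```sql
select z, sum(weight)
from (select distinct z, w
      from R1 natural join R2 natural join R3) A
     natural join Weights
group by z
```

For the next corollary, let the database be tuple-independent with $N$ tuples, and let $p\ge N^{-O(1)}$. The query is fixed. Arithmetic operations and biased coin flips have unit cost.

An acyclic conjunctive query is *free-connex* if it stays acyclic when an atom over its head variables is added. We use the following result [23]. The answers of a full acyclic join can be listed in decreasing order of the product of positive tuple weights, with linear preprocessing and logarithmic delay.

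**Corollary 12 (All answers).** *Under these assumptions, let $q$ be self-join-free and $0<\varepsilon\le1/2$. In both statements below, all estimates simultaneously have relative error at most $\varepsilon$, with probability at least $1-1/N$.*

1. *Suppose some algorithm evaluates $q$ on every subinstance in time $\tau\ge N$. Then the probabilities of all answers can be estimated in time $\tau\,\varepsilon^{-k}\,\mathrm{polylog}\,N$.*
2. *Suppose $q$ is a free-connex conjunctive query. Then, after $N\varepsilon^{-k}\,\mathrm{polylog}\,N$ preprocessing, its answers can be listed in decreasing order of their estimates with delay $O(\log N)$.*

*Proof.* (1) A union of $t$ draws contains each tuple $e$ independently with probability $1-(1-p_e)^t$, where $p_e$ is the probability of $e$. So each world can be generated in time $O(NL)$. Evaluate $q$ on the worlds of $O(\log N)$ independent signed samples, and take the median estimate for each answer. A union bound over the $N^{O(1)}$ answers finishes the proof.

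(2) Root a join tree of the extended query at the added atom. The subtree of each child $c$ defines a query $q_c$, whose head consists of the head variables of $q$ that occur in the subtree. All of these occur in the atom $c$. Hence $q_c$ can be evaluated in near-linear time by semi-joins [25].

Different subtrees share no existential variable and no probabilistic relation. The probability of an answer is therefore the product of the probabilities of its restrictions to the $q_c$. Estimate these by part (1), with $\varepsilon$ divided by a constant.

The join of the $q_c$ is full and acyclic, because its hypergraph is that of $q$ restricted to the head variables, up to subsumed edges. Now apply [23]. ∎

The number of answers in part (2) can be far larger than $N$. The top answers are found without producing the others. For queries without repeated relations that are not free-connex, standard fine-grained hypotheses rule out such bounds even for unranked deterministic enumeration [3, 5].

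## 5. Lower bounds

All our lower bounds use one tuple-independent database $D_p$, with $p$ sufficiently small. It has $k$ unary relations $R_i=[n]$, where $n=\lfloor1/(100kp)\rfloor$, and every tuple has probability $p$. For a deterministic relation $E\subseteq[n]^k$, let
$$q_E\,{:}{-}\,E(x_1,\dots,x_k),R_1(x_1),\dots,R_k(x_k).$$
Then
$$0.99\,|E|\,p^k\le\mathbb P(q_E)\le|E|\,p^k.\tag{10}$$
The upper bound is a union bound. For the lower bound, consider the disjoint events that the world consists of exactly the $k$ tuples of one point of $E$. Each has probability at least $p^k(1-knp)$.

### 5.1 Arbitrary semirings

**Question 1.** *Can a different semiring use substantially fewer bits?*

**Theorem 13 (Bits).** *Every sketch with accuracy $1/4$ for $D_p$ has $b=\Omega((L/\log L)^{k-1})$ bits.*

We take $b$ to be a positive integer and first reduce to idempotent addition. Let $\omega=(2^b)!$, and let $\iota\in K$ be the sum of $\omega$ ones. Since $|K|\le2^b$, we have $\iota+\iota=\iota$, and hence $\iota\cdot\iota=\iota$.

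Add to each query a deterministic atom with $\omega$ tuples on a fresh variable. This preserves the probability of the query and multiplies its annotation by $\iota$. We may thus replace $K$ by $\iota K$ and $h$ by $\iota h$, and assume $a+a=a$.

Write $a\le a'$ if $a+a'=a'$. This is a partial order in which sums are least upper bounds and multiplication is monotone.

**Lemma 14 (Absorption).** *If $a_0,\dots,a_r\in K$ are independent and identically distributed, with $r\ge1$, then $\Pr[a_0\not\le a_1+\dots+a_r]\le b/r$.*

*Proof.* Call $i$ *essential* if $a_i\not\le\sum_{j\ne i}a_j$. Distinct sets of essential indices have distinct sums, so at most $b$ indices are essential. By symmetry, index $0$ is essential with probability at most $b/(r+1)$. ∎

*Proof of Theorem 13.* We hide a box of random shape in a random set of the same size.

Let $c=40kb$, and let $r$ be the largest integer with $m:=c^{2r}\le\sqrt n/(10k)$. We may assume $b\le L^k$, so $r=\Omega(L/\log L)$. A *shape* is a vector $\mathbf d=(c^{2j_1},\dots,c^{2j_k})$, where the $j_i$ are positive integers with sum $r$. There are $\ell=\binom{r-1}{k-1}$ shapes. We derive a contradiction from $\ell\ge4b$, which proves the theorem.

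Let $E$ consist of $m$ independent uniform points of $[n]^k$. Choose a uniform shape $\mathbf d$. Let $X_i$ consist of $d_i$ independent uniform elements of $[n]$, and put $B=X_1\times\dots\times X_k$. Except with probability $2km^2/n\le1/100$, no element is drawn twice in any coordinate. In that case $|E|=m$ and $|E\cup B|=2m$. By (10), no single number is then an accurate estimate for both $q_E$ and $q_{E\cup B}$.

Fix $(K,h)$, and write $h_i$ for $h$ on $R_i$. Call a point $\mathbf x$ *absorbed* if $\prod_ih_i(x_i)\le h(q_E)$. By Lemma 14, a uniform point independent of $E$ is unabsorbed with probability at most $b/m$.

For each $i$, take a further independent uniform sequence $y^i_1,y^i_2,\dots$ in $[n]$. Define the *level* of $x\in R_i$, possibly infinite, by
$$\lambda_i(x)=\min\{d\ge1:h_i(x)\le h_i(y^i_1)+\dots+h_i(y^i_d)\}.$$
We treat the points of $B$ in three cases.

*High level.* By Lemma 14, some $x\in X_i$ has $\lambda_i(x)>cd_i$ with probability at most $d_i\cdot b/(cd_i)=b/c$. Over all $i$, this totals $1/40$.

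*Low level.* In $B$, replace $X_i$ by $y^i_1,\dots,y^i_{d_i/c}$. The new box lists $m/c$ points, each uniform and independent of $E$. All are absorbed except with probability $b/c$. If they are, distributivity shows that every $\mathbf x\in B$ with $\lambda_i(x_i)\le d_i/c$ is absorbed too. Over all $i$, the failure probability again totals $1/40$.

*Middle levels.* The remaining points have their vector of levels in the window $\prod_i(d_i/c,\,cd_i]$. Let $u_{\mathbf d}$ be the probability that an independent uniform point is unabsorbed and has its levels in this window. Windows of different shapes are disjoint, so $\sum_{\mathbf d}u_{\mathbf d}\le b/m$. The expected number of such points in $B$ is therefore at most $\frac1\ell\sum_{\mathbf d}mu_{\mathbf d}\le b/\ell\le1/4$.

Thus, with probability above $1/2$, there is no repeated element and all of $B$ is absorbed. Then $h(q_E)=h(q_{E\cup B})$, so one of the two estimates is inaccurate. But both are accurate with probability at least $4/5$. ∎

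**Question 2.** *Is the restriction to self-join-free queries needed?*

**Proposition 15 (Self-joins).** *A sketch for $D_p$ that also has accuracy $1/4$ on conjunctive queries using $R_1$ twice has $\Omega(1/p)$ bits.*

*Proof.* Assume idempotence as above. Let $x$ be uniform in $[n]$, and let $Y$ consist of $r=\lfloor n/10\rfloor$ independent uniform elements. Consider $q_Y\,{:}{-}\,R_1(x),Y(y),R_1(y)$, where $x$ is a constant.

With probability at least $9/10$, we have $x\notin Y$. Then $\mathbb P(q_Y)\le rp^2\le p/100$, whereas $\mathbb P(q_{Y\cup\{x\}})=p$. So the two annotations must differ with probability at least $7/10$. By Lemma 14, they differ with probability at most $b/r$. ∎

A sample of $M$ worlds is an $M$-bit sketch over Boolean vectors, so this bound also applies to samples.

### 5.2 Samples of worlds

**Question 3.** *Can a query-independent sample attain the usual Monte Carlo rate $\varepsilon^{-2}$ at polylogarithmic cost in $1/p$?*

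For $k\ge3$ it cannot, even with an arbitrary decoder.

**Theorem 16 (Worlds).** *Let $\sqrt p\le\varepsilon\le1/(20k)$. Suppose a random list of $M$ worlds of $D_p$ and a decoder are chosen independently of $E$. Suppose that, for every $E$, the truth values of $q_E$ on these worlds decode to $(1\pm\varepsilon)\mathbb P(q_E)$ with probability at least $9/10$. Then $M=\Omega((L/\varepsilon)^k)$.*

*Proof.* Let $r=2\lfloor1/(20k\varepsilon)\rfloor$. There are $\ell=\Omega(L)$ powers of two $d$ with $(r+1)d\le n$. Independently for each $i$, choose one of them uniformly as $d_i$, and order $[n]$ at random. Let $Y_i$ be the first $rd_i$ elements and $X_i$ the next $d_i$. Define
$$E_0=\bigcup_iX_1\times\dots\times X_{i-1}\times Y_i\times X_{i+1}\times\dots\times X_k,\qquad E_1=E_0\cup\prod_iX_i .$$
A world $(S_1,\dots,S_k)$ distinguishes $q_{E_0}$ from $q_{E_1}$ exactly when every $S_i$ meets $X_i$ and misses $Y_i$.

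Let $\alpha$ be the probability that a random world of $D_p$ meets every $X_i$. Splitting each $Y_i$ into $r$ parts of size $d_i$ shows that $\mathbb P(q_{E_0})\le kr\alpha$. Also, $\mathbb P(q_{E_1})-\mathbb P(q_{E_0})\ge0.99\,\alpha$. The ratio of the two probabilities is thus at least $1+9\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. So some listed world must distinguish the two queries with probability at least $4/5$.

Fix a nonempty $S_i$, and let $j_0$ be the position of its first element in the random order. The probability $\Pr[j_0=j]=\binom{n-j}{|S_i|-1}/\binom n{|S_i|}$ is nonincreasing in $j$. Hence
$$\Pr[rd<j_0\le(r+1)d]\le\frac2r\,\Pr[rd/2<j_0\le rd].$$
The intervals on the right are disjoint as $d$ ranges over the powers of two. So $S_i$ meets $X_i$ and misses $Y_i$ with probability at most $2/(r\ell)$.

The coordinates are independent, and a union bound over the list gives $M\,(2/(r\ell))^k\ge4/5$. ∎

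Together with Theorem 7, this shows that the optimal size is $\Theta((L/\varepsilon)^k)$ for $k\ge3$ and $\sqrt p\le\varepsilon\le L^{-k}$.

**Question 4.** *Are negative weights needed?*

**Theorem 17 (Nonnegative weights).** *Let $\nu$ be a random sample of $M$ worlds of $D_p$ with nonnegative weights. Suppose that $\nu(q)\in(1\pm\frac1{10})\mathbb P(q)$ with probability at least $9/10$, for every Boolean self-join-free $q$. Then $M=\Omega(p^{-1/84})$.*

This covers importance sampling from any query-independent distribution. The proof shows that rectangles of different shapes get their weight from different worlds. A scattered set of the same size then collects weight from all of these worlds.

*Proof.* We use only $R_1$ and $R_2$. For $E\subseteq[n]^2$, write $\nu(E)$ for $\nu(q_E)$; inequality (10) holds with exponent 2. Let $c=400M$, $m=c^{42}$ and $\theta=mp^2$. We derive a contradiction from $m\le\sqrt n/10$.

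For $1\le j\le20$, let $\nu_j$ be the part of $\nu$ on the worlds with $c^{2j}|S_1|/n\in(1/c,\,c]$. These parts are disjoint.

Fix $j$. Let $X$ and $Y$ be lists of $a=c^{2j}$ and $m/a$ independent uniform elements, and let $X'$ and $Y'$ be their first quarters. With probability at least $0.69$, neither list has a repetition and
$$\nu(X\times Y)\ge0.89\,\theta,\qquad\nu(X'\times Y)\le0.275\,\theta,\qquad\nu(X\times Y')\le0.275\,\theta .$$
Then the worlds that meet $X\times Y$ but neither smaller rectangle weigh at least $\theta/3$. In each of them, $S_1$ meets $X$ and misses $X'$.

For a set $S_1$ of density $\sigma$, this last event has probability at most $\min(a\sigma,e^{-a\sigma/4})$. This is at most $4/c$ unless $a\sigma\in(1/c,c]$. A union bound over the $M$ worlds gives
$$\Pr[\nu_j(X\times Y)\ge\theta/3]\ge0.68>2/3.$$

Put $g_j=\min(\nu_j,\theta/3)$. Since the weights are nonnegative, $g_j$ is a monotone submodular function of sets of pairs. Let $E_l$ consist of the first $l$ members of a sequence of independent uniform pairs, and let $u_l=\mathbb E\,g_j(E_l)$. Each of the $m$ listed pairs of $X\times Y$ is uniform and independent of $E_l$ and $\nu$. Submodularity therefore gives
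$$2\theta/9\le\mathbb E\,g_j\big(E_l\cup(X\times Y)\big)\le u_l+m(u_{l+1}-u_l).$$
Averaging over $0\le l<m$ yields $2\theta/9\le2u_m$.

So $g=\sum_jg_j(E_m)$ has mean at least $20\theta/9$ and never exceeds $20\theta/3$. It follows that $g\ge20\theta/18>1.1\,\theta$ with probability at least $1/5$. However, $g\le\nu(E_m)$, and $\nu(E_m)\le1.1\,\theta$ with probability at least $9/10$. ∎

## 6. Related work

**Extensional evaluation and dissociation.** Pearl [21] contrasts efficient extensional systems with semantically correct intensional ones. Dalvi and Suciu [9] characterize when the two agree for self-join-free conjunctive queries. Dissociation [14] gives deterministic one-sided bounds using one number per tuple. Our guarantees are randomized and two-sided and need larger annotations, but they bound the relative error on every instance. Theorem 13 suggests a price for this that grows with the number of probabilistic relations, and proves it for semiring sketches.

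**Approximation schemes.** Karp, Luby and Madras [19] approximate the probability of an explicit DNF. Van Bremen and Meel [24] treat self-join-free queries of bounded hypertree width in time polynomial in both query and data. Amarilli et al. [2] study the limits of that result. These schemes handle one Boolean query at a time. They are better than ours when the query is large, since our bounds are at least exponential in $k$.

**Annotations and samples.** We use the semiring framework of [16]. Bit vectors of sampled worlds appear in incidence calculus [6] and in the tuple bundles of MCDB [17]. Approximate lineage [22] compresses formulas with additive guarantees. For one relation, a ladder is essentially a Flajolet–Martin or minimum-rank sketch [13, 7]. Reading different ranges of values from different sampling rates, as in Lemma 5, is a familiar idea in streaming algorithms [8, 1].

The differences in Section 4.1 are modeled on antithetic multilevel Monte Carlo [15, 4]. Negative probabilities have been used to encode correlations exactly [18]. Here, negative weights serve to reduce the sampling error.

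**Counting with a decision oracle.** By (10), estimating $\mathbb P(q_E)$ for very small $p$ amounts to counting hyperedges. Dell, Lapinskas and Meeks [10, 11] count them with $\varepsilon^{-2}\log^{O(k)}n$ *adaptive* decision queries, and show that $\log^{\Omega(k)}n$ queries are needed. The instances of Theorem 13 are in the spirit of their lower bound. Our argument must also handle semiring elements that are not lists of oracle answers.

Addanki, McGregor and Musco [1] count the edges of a graph with $\tilde O(\varepsilon^{-5}\log^5n)$ non-adaptive queries and ask for a better dependence on $\varepsilon$. For bipartite graphs with given sides, Theorem 7 with $p=\Theta(\varepsilon/n)$ uses $O(\varepsilon^{-2}\log^4(n/\varepsilon))$ such queries.

## 7. Conclusions and outlook

For self-join-free queries over a fixed number $k$ of independent relations, relative-error inference can be carried out by any query plan. At fixed accuracy, query-independent semiring annotations of $\log^{k-1\pm o(1)}(1/p)$ bits are sufficient and, in the worst case, necessary. At the cost of further logarithmic factors, inference becomes a weighted sum over ordinary databases, and some of the weights must be negative.

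These results are asymptotic. The constants are large, and we have not tested the constructions experimentally. Three questions remain open:

- What is the optimal dependence on $\varepsilon$ for general semirings?
- What is the optimal size of a signed sample at constant accuracy?
- Can annotations tailored to one known plan avoid the exponential dependence on $k$?
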